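# How many gradient evaluations does it take to recover a low rank and two-way sparse matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored gradient methods recover a low rank matrix with few nonzero rows and columns in a small number of iterations, provided they start near the solution. They use the data only through matrix-vector products. We ask what accuracy any method can reach with $q$ such products when no starting point is supplied. For $m\times m$ matrices of rank $r$ with $s\le\sqrt m$ nonzero rows and columns, observed in Gaussian noise, we determine the answer up to logarithmic factors for every rank. The answer is not a single power law. For $1\ll r\ll\sqrt s$, the optimal squared error decays successively as $q^{-1}$, $q^{-1/2}$, $q^{-1}$ and $q^{-1/2}$. Reaching the minimax rate takes $m\min\{1,s/r^2\}$ products, so higher rank can make this cheaper. The lower bound is unconditional and covers adaptive algorithms with unlimited computation. Its proof uses the Kahn–Kalai theorem to show that adaptive products act on the hidden block like weighted samples of its rows and columns.

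## 1 Introduction

Matrices that have low rank and few nonzero rows and columns are a standard model in sparse singular value decomposition, biclustering and multi-task regression. Yu, Gupta and Kolar [1] estimate them by gradient descent with hard thresholding (GDT) on the factors of $\Theta=UV^\top$. They prove linear convergence from an initial point within a fraction of $\sigma_r(\Theta^*)$ of the truth. Their initial point comes from a lasso fit of the whole unfactored matrix. It is natural to ask whether factored gradients alone could do the entire job, and how many would be needed.

We study this question for the best conditioned loss in their framework. Let $\Xi(r,s)$ be the set of $m\times m$ matrices of rank at most $r$ with at most $s$ nonzero rows and at most $s$ nonzero columns. Let
$$Y=\Theta^*+Z,\qquad \Theta^*\in\Xi(r,s),\qquad f(\Theta)=\tfrac12\|\Theta\|_F^2-\langle Y,\Theta\rangle,$$
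where $Z$ has independent $N(0,1)$ entries. The factored gradients are $UV^\top V-YV$ and $VU^\top U-Y^\top U$. One evaluation therefore amounts to $2r$ *products* of the form $Yx$ or $Y^\top x$.

We allow an algorithm $q$ products, with real query vectors chosen adaptively and arbitrary randomized computation in between. Define $R(q)$ as the infimum of all $\varepsilon$ for which some such algorithm satisfies
$$\mathbb P\big(\|\hat\Theta-\Theta^*\|_F^2\le\varepsilon\big)\ge0.9\quad\text{for every }\Theta^*\in\Xi(r,s).$$

Our first contribution is to determine $R(q)$ for $s\le\sqrt m$. Put
$$\pi=\frac qm,\qquad \varphi=\frac1\pi+\min\Big\{\sqrt{\frac s\pi},\ \frac{\sqrt r}{\pi}+\frac r{\sqrt\pi}\Big\}.$$
Up to logarithmic factors, $R(q)$ equals $rs+\min\{rm,\ s\varphi\}$. For $r\le\sqrt s$ this reads as follows.

| Number of products | Squared error |
|---|---|
| $q\le s/r$ | $rm$ |
| $s/r\le q\le m/s$ | $sm/q$ |
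| $m/s\le q\le rm/s$ | $s\sqrt{sm/q}$ |
| $rm/s\le q\le m/r$ | $\sqrt r\,sm/q$ |
| $m/r\le q\le m$ | $rs\sqrt{m/q}$ |

For $r\ge\sqrt s$, the third line continues until it meets the minimax rate $rs$ at $q=ms/r^2$.

The last three lines are our main subject. They merge with the second when the rank is bounded. Two natural guesses for growing rank are $sm/q$, from $r$ disjoint spikes, and $rsm/q$, the minimax rate divided by the fraction of the matrix that has been read. Both are wrong by polynomial factors.

Our second contribution is the structural result behind the lower bound, Theorem 2. It reduces adaptive products to a moment calculation about a few columns of the hidden block. It applies to general distributions of that block.

### 1.1 Related Work

**Low rank and sparse estimation.** The minimax rate, $rs$ up to logarithms, is due to [2, 3]. The procedures in [1, 2, 3] begin with a pass over all columns of the data. Barriers for polynomial time methods in related models rest on planted clique conjectures [4, 5] or concern low degree polynomials [6]. We count oracle calls instead of running time and need no conjecture.

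**Matrix-vector complexity.** Simchowitz, El Alaoui and Recht [7] prove adaptive lower bounds for finding dense spikes. We borrow their Gaussian conditioning argument and the idea of truncating likelihoods. Further results concern adaptive sensing, known sparsity patterns and unstructured low rank approximation [9, 10, 11].

The closest work on hidden supports is by Rashtchian, Woodruff, Ye and Zhu [8]. For right multiplication by bounded integer vectors, they show that outputting a planted $s\times s$ biclique takes $\tilde\Theta(m/s)$ products. That argument reveals all planted vertices but one, so it does not bound the Frobenius error. For detection they obtain $\tilde\Omega(m/s^4)$. Their signal has rank one. To our knowledge, the dependence of the error on the rank and the budget together has not been studied.

**Spread measures.** We use the Kahn–Kalai theorem of Park and Pham [12], which followed [13, 14]. Conditioning on an extremal set to make a measure spread is a device from [13]. A connection between spread measures and planted posteriors appears in [15]. Lemma 3 is a maximal version of a cut norm estimate of Rudelson and Vershynin [16]. Our algorithm combines subsampling followed by exhaustive search, as in [17], with a scan statistic in the tradition of [18].

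### 1.2 Organization of the paper

Section 2 describes the estimator. Section 3 states the results and derives them from five lemmas. Section 4 treats multi-task learning, Section 5 proves the lemmas, and Section 6 concludes. Throughout, $\ell=\log(em)$, and $c,C$ are positive absolute constants that may change between occurrences.

## 2 Probing, Scanning and Factoring

The estimator first looks for the rows and columns that carry most of the signal. Random sign probes find the rows with large entries. Small entries are represented faithfully by a random sample of columns, on which we run a scan.

The scan compares linear models of equal dimension. The expected noise energy is then the same for all candidates, and only its fluctuation matters. This is the source of the square roots in $\varphi$.

**Algorithm 1.** *Parameters:* $q,r,s$, and $\tau=C\sqrt\ell$ with $C$ large.

1. If $rm\le s\varphi$, set $\hat S=\hat T=[m]$ and go to step 5.
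2. *Probe.* For each power of two $g\le m$, draw $n_0=\lfloor q/(16\ell)\rfloor$ independent vectors $x$. Each has a uniform support of size $g$ and independent entries $\pm g^{-1/2}$ on it. Let $\hat S_1$ contain the rows $i$ with $|(Yx)_i|>\tau$ for some probe.
3. *Scan.* Put each column in a set $J$ independently with probability $\pi/16$. Abort if $|J|>q/8$, and otherwise read these columns. Let $n=\min\{s,|J|,\lceil100\pi s\rceil\}$. Set $k=r$ if $\sqrt r+r\sqrt{n/s}<\sqrt n$, and $k=n$ otherwise. Maximize $\|Y_{S,T}H\|_F$ over $|S|=s$, over $T\subseteq J$ with $|T|=n$, and over orthogonal projections $H$ of rank $k$ on $\mathbb R^T$. Let $\hat S_2$ be the maximizing $S$.
4. Set $\hat S=\hat S_1\cup\hat S_2$. Repeat steps 2 and 3 with $Y^\top$ to obtain $\hat T$.
5. *Factor.* Approximate $Y_{\hat S,\hat T}$ by randomized subspace iteration and pad the result with zeros.

Step 5 uses the following consequence of [19, Corollary 10.10] and Markov's inequality. Given a matrix $A$ with dimensions at most $m$, one can use $Cr\ell$ products to find $\hat A$ such that, with probability at least $0.99$,
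$$\operatorname{rank}\hat A\le2r+2,\qquad \|A-\hat A\|_2\le C\sigma_{r+1}(A).\tag{1}$$

The scan is an exhaustive search, and all other steps take polynomial time. When $q\le m/s$ the scan can be omitted, because the entries of size at most $2\tau$ then have total energy at most $C\ell s^2\le C\ell s\varphi$.

## 3 Theoretical Result

### 3.1 Regularity Conditions

The rate is established in the following range, where $C_0$ is a large absolute constant.

**Dimensions (D).** $1\le r\le s\le\sqrt m$ and $C_0\ell^2r\le q\le m$.

Nothing is assumed about the singular values or the coherence of $\Theta^*$.

The remaining conditions describe the priors used in the lower bound. Let $N=\lceil\log 2m\rceil+2$, and fix a positive integer $a\le\min\{q,\sqrt m/(5N)\}$. Put
$$b_0=\frac{aq}m,\qquad h_0=\frac{a^{3/2}q^{1/2}}m,\qquad\text{so that}\qquad \frac{a^2}m\le h_0\le\min\{b_0,\sqrt{b_0}\}.\tag{2}$$
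With absolute constants $C_1,C_2\ge1$ fixed in the proof, let
$$b=C_1\ell b_0,\qquad h=C_1\ell^3h_0,\qquad h'=C_2\ell^4h_0.$$
Let $B$ be a random $a\times a$ matrix taking finitely many values. Its law is assumed invariant under row permutations and under column permutations. Let $B'$ be an independent copy.

**Flatness (F).** All entries satisfy $|B_{ij}|\le\beta$, where $N^2\beta^2h'\le1$.

**Overlap (O).** For all $I,J\subseteq[a]$,
$$\mathbb E\exp\Big(N^2\max_{D\in[0,1]^J,\ \sum_jD_j\le b}\ \sum_{i\in I,\,j\in J}D_jB_{ij}B'_{ij}\Big)\le4e^{|I|+|J|},$$
and the same holds for $B^\top$.

Condition (O) is a second moment condition on about $b$ columns of the block. It does not refer to any algorithm.

### 3.2 Main Result

**Theorem 1.** *Under (D),*
$$c\,\ell^{-10}\big(rs+\min\{rm,s\varphi\}\big)\ \le\ R(q)\ \le\ C\ell^3\big(rs+\min\{rm,s\varphi\}\big).$$
*Algorithm 1 attains the upper bound.*

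On the instances that give the term $\min\{rm,s\varphi\}$, every algorithm has $\|\hat\Theta-\Theta^*\|_F\ge\|\Theta^*\|_F/3$ with probability at least $0.9$. The initialization condition of [1] requires error at most $\sigma_r(\Theta^*)/5$. On these instances, $q$ products do not even provide a starting point for GDT.

**Corollary 1.** *Assume (D), and let $q^*=m\min\{1,s/r^2\}$. If $q\ge q^*$, then $R(q)\le C\ell^3rs$. If $R(q)\le\kappa rs$, then $q\ge c\,q^*/(\kappa^2\ell^{20})$.*

*Proof.* If $q\ge q^*$, then $\varphi\le3r$. Conversely, with $\kappa'=C\kappa\ell^{10}$, Theorem 1 gives $\varphi\le\kappa'r$ or $m\le\kappa's$. In the first case use $\varphi\ge\min\{\sqrt s,r\}/\sqrt\pi$. In the second case $\kappa'^2\ge m$, and the claim is trivial. ∎

Thus for $r\le\sqrt s$, a statistically optimal method needs, up to logarithms, as many products as it takes to read the whole matrix.

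To state the structural result, let $P$ be an orthogonal projection on $\mathbb R^m$ and let $A,A'\subseteq[m]$. Define its diagonal and off-diagonal mass by
$$d(P,A)=\sum_{j\in A}P_{jj},\qquad o(P;A,A')=\max_{y\in[-1,1]^A,\ z\in[-1,1]^{A'}}\ \sum_{j\ne l}y_jP_{jl}z_l,$$
and write $o(P,A)=o(P;A,A)$. These quantities increase with the sets. For $y$ supported on $A$,
$$\|Py\|_2^2\le\|y\|_\infty^2\big(d(P,A)+o(P,A)\big).\tag{3}$$

**Theorem 2.** *Let $m$ exceed an absolute constant, let $q\le m$, and suppose $B$ satisfies (F) and (O). Form $\Theta^*$ by placing $B$ on independent uniform sets $S,T$ of $a$ rows and $a$ columns. For any algorithm using $q$ products, let $P$ and $Q$ project onto the spans of its right and left queries. With probability at least $0.99$,*
$$d(P,T),\ d(Q,S)\le b,\qquad o(P,T),\ o(Q,S)\le h.$$

Reading $q$ random columns gives $\mathbb E\,d(P,T)=b_0$. By Theorem 2, adaptivity gains at most a logarithm over this. Moreover $h_0/b_0=\sqrt{a/q}$, so for $q\gg a$ the off-diagonal allowance is of lower order.

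### 3.3 Proof of Theorems 1 and 2

The proofs use five lemmas, which are proved in Section 5.

**The upper bound.** The first lemma controls the rows that are missed.

**Lemma 1.** *Under (D), with probability at least $0.99$, steps 2 and 3 give $|\hat S|\le2s$ and $\sum_{i\notin\hat S}\|\Theta^*_{i\cdot}\|_2^2\le C\ell^3s\varphi$.*

Steps 2–4 use at most $q/2$ products, and so does step 5 when $C_0$ is large. We have $\sigma_{r+1}(Y_{\hat S,\hat T})\le\|Z_{\hat S,\hat T}\|_2$. By (1), the squared error on $\hat S\times\hat T$ is therefore at most $Cr\|Z_{\hat S,\hat T}\|_2^2$.

With probability at least $0.99$, $\|Z\|_2^2\le Cm$, and every submatrix of $Z$ with at most $2s$ rows and columns has squared operator norm at most $Cs\ell$. So the error is at most $Crm$ if step 1 applies. Otherwise, Lemma 1 for rows and for columns bounds it by $Crs\ell+C\ell^3s\varphi$. This proves the upper bound.

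**Spread sets.** Call a random set $X$ *$\gamma$-spread* if $\mathbb P(I\subseteq X)\le\gamma^{|I|}$ for all $I$. Let $W_p\subseteq[m]$ contain each element independently with probability $p$. The next two lemmas compare spread sets with $W_p$ and bound $d$ and $o$ on $W_p$.

**Lemma 2.** *There is an absolute constant $K$ with the following property. Let $X\subseteq[m]$ be $\gamma$-spread, let $0<\eta<1$, and suppose $p=K\ell\gamma/\eta<1$. Then every nonnegative increasing set function $F$ satisfies*
$$\mathbb P\big(F(X)>3\,\mathbb EF(W_p)\big)\le\eta.$$

**Lemma 3.** *Let $0=P_0\preceq\dots\preceq P_n$ be fixed orthogonal projections of rank at most $q$, with $n\le q\le m$. For fixed disjoint sets $A,A'$,*
$$\mathbb E\max_t o(P_t;A,W_p\cap A')\le p\sqrt{m\big(d(P_n,A)+o(P_n,A)\big)}+C\ell\sqrt{p|A|\,d(P_n,A)}.\tag{4}$$
*Moreover,*
$$\mathbb E\,d(P_n,W_p)\le pq,\qquad \mathbb E\max_t o(P_t,W_p)\le C\big(p^2m+\ell p^{3/2}\sqrt{mq}\big).\tag{5}$$

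**A stopped experiment.** Work in the setting of Theorem 2, write $\Theta$ for the signal, and condition on the algorithm's random seed. By Gram–Schmidt, we may assume that the nonzero queries on each side are orthonormal. Let $P_t,Q_t$ project onto the right and left queries among the first $t$.

We may also answer query $x_t$ with $y_t=\Theta x_t+g_t$ or $y_t=\Theta^\top x_t+g_t$, where the $g_t$ are independent $N(0,I_m)$ vectors. Indeed, by induction on $t$, given $\Theta$ and the first $t$ true answers, $(I-Q_t)Z(I-P_t)$ is a standard Gaussian matrix projected on these two subspaces. For a right query, the vector $Q_{t-1}Yx_t$ is known from earlier answers. The remaining part of $Yx_t$ has the conditional law of $(I-Q_{t-1})y_t$. Left queries are symmetric. Hence the true answers can be simulated from the $y_t$.

Regard $\Sigma=S\sqcup T$ as a subset of the $2m$ row and column indices. Call a set $I=I_1\sqcup I_2$ of rows and columns *admissible at time $t$* if, for every $u\le t$,
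$$d(Q_u,I_1),\ d(P_u,I_2)\le b,\qquad o(Q_u,I_1),\ o(P_u,I_2)\le h.$$
This property is determined by $y_1,\dots,y_{t-1}$ and is inherited by subsets.

In the *stopped experiment*, the mean $\mu_t(\Theta)$ of $y_t$ is unchanged while $\Sigma$ is admissible at time $t$, and is zero afterwards. Let $\mathbb E_0$ refer to independent $N(0,I_m)$ answers. The likelihood ratio of the stopped experiment is
$$L_\Theta=\exp\sum_{t\le q}\Big(\langle\mu_t(\Theta),y_t\rangle-\tfrac12\|\mu_t(\Theta)\|_2^2\Big).$$
With $\mathbb E_\Theta$ denoting the prior expectation and $\gamma=ea/m$, define
$$\Lambda_I=\mathbb E_\Theta\big[L_\Theta\mathbf 1\{I\subseteq\Sigma\}\big],\qquad \Phi=\max_I\ \gamma^{-|I|}\Lambda_I.$$
The central lemma shows that the posterior support stays spread.

**Lemma 4.** *For each $C_1$ there is a $C_2$ such that, for large $m$, (F) and (O) imply $\mathbb E_0\Phi\le3$.*

**Proof of Theorem 2.** In the stopped experiment the answers have density $\Lambda_\emptyset$, so $\Phi/\Lambda_\emptyset$ has mean at most $3$. Put $\eta=1/500$. With probability at least $1-\eta$, this ratio is at most $3/\eta$. The posterior probability of $I\subseteq\Sigma$ is $\Lambda_I/\Lambda_\emptyset$, so on this event the posterior of $\Sigma$ is $(3\gamma/\eta)$-spread.

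Fix such answers, which also fixes the queries. Apply Lemma 2 to $d(P_q,\cdot)$, to $\max_to(P_t,\cdot)$, and to their analogues for $Q$. Here $p=C\ell a/m$. By (2) and (5), the expectations on $W_p$ are at most $C\ell b_0$ and $C\ell^3h_0$. These constants do not depend on $C_1$ or $C_2$, so we can choose $C_1\ge3C$.

It follows that $\Sigma$ is admissible at time $q$ with probability at least $1-5\eta$. On that event the stopped and unstopped experiments have the same joint density. The event therefore has the same probability in both. ∎

**The lower bound.** The last lemma supplies hard blocks of higher rank.

**Lemma 5.** *Let $n=\lceil b\rceil$, and suppose $1\le k\le n\le a$ and $a\ge10$. Let either*

1. *$\psi=1/(n\sqrt k)$, or*
2. *$\psi=1/\sqrt{an}$ and $k^2\le a$.*

*Then there is a block $B$ of rank at most $k$ that satisfies (F) and (O), and for which, always,*
$$\|B\|_F^2\ge c\ell^{-7}\psi ka^2,\qquad a^2\beta^2\le C\ell\|B\|_F^2.$$

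Restricting $\Theta^*$ to a fixed $s\times r$ submatrix leaves a Gaussian location problem of dimension $rs$. Hence $R(q)\ge crs$. Since $\varphi\le3r/\pi$, this suffices when $m$ is bounded or $\pi\ge c_0\ell^{-4}$. Assume from now on that $m$ is large and $\pi<c_0\ell^{-4}$, for a small constant $c_0$.

Given an estimator $\hat\Theta$, let $\tilde\Theta$ be its best rank $r$ approximation. Append right queries spanning the row space of $\tilde\Theta$. Then
$$2\|\hat\Theta-\Theta^*\|_F\ge\|\tilde\Theta-\Theta^*\|_F\ge\|\Theta^*(I-P)\|_F.\tag{6}$$
We apply Theorem 2 with budget $2q$, so that $b_0=2\pi a$. Let $\Theta$ be a planted block with $a^2\beta^2\le C\ell\|B\|_F^2$. On the event of Theorem 2, applying (3) to each row gives
$$\|\Theta P\|_F^2\le a\beta^2(b+h)\le C\ell^4\pi\|\Theta\|_F^2\le\tfrac14\|\Theta\|_F^2.\tag{7}$$
Let $s_0=\lceil s/(10N)\rceil$, which is at most $\sqrt m/(5N)$. We use two constructions.

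*Disjoint rank one blocks.* Take $a=\min\{s_0,q\}$, and let all entries of $B$ equal $\beta$, where $\beta^2=c\ell^{-6}/b_0$. Condition (F) follows from $h_0\le b_0$. Condition (O) follows from $N^2\beta^2b\le1$. Let $\Theta^*$ be the sum of $g=\min\{r,\lfloor s_0/a\rfloor\}$ independently placed copies. It lies in $\Xi(r,s)$.

Theorem 2 applies to each copy, because an algorithm can simulate the others. By Markov's inequality, (7) holds for at least three quarters of the copies with probability at least $0.96$. Their row supports are disjoint with probability at least $1-s_0^2/m\ge0.99$. On both events, $\|\Theta^*P\|_F^2\le\frac12\|\Theta^*\|_F^2$. By (6), the squared error is at least $\|\Theta^*\|_F^2/8=ga^2\beta^2/8$. Hence
$$R(q)\ge c\ell^{-7}\min\{rm,\ s/\pi\}.\tag{8}$$
If $\pi s_0<1$, then $\varphi\le C\sqrt\ell/\pi$, and (8) completes the proof.

*One block of high rank.* Suppose $\pi s_0\ge1$, and take $a=s_0$. Then $q\ge m/a\ge a$. For small $c_0$ we also have $a\ge10$ and $n\le C\ell\pi a\le a$. By (6) and (7), each block from Lemma 5 with $k\le r$ forces squared error at least $\|B\|_F^2/8$ with probability at least $0.99$.

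Case 1 of Lemma 5, with $k=\min\{r,n\}$, gives
$$R(q)\ge c\ell^{-7}a^2\min\Big\{\frac{\sqrt r}n,\frac1{\sqrt n}\Big\}\ge c\ell^{-10}s\min\Big\{\frac{\sqrt r}\pi,\sqrt{\frac s\pi}\Big\}.$$
If $r\ge n$, the middle expression is already at least $c\ell^{-10}s\sqrt{s/\pi}$. If $r<n$, we also use case 2 with $k=\min\{r,\lfloor\sqrt a\rfloor\}$, which gives
$$R(q)\ge c\ell^{-7}\frac{ka^{3/2}}{\sqrt n}\ge c\ell^{-10}s\min\Big\{\frac r{\sqrt\pi},\sqrt{\frac s\pi}\Big\}.$$
In either situation $R(q)\ge c\ell^{-10}s(\varphi-1/\pi)$. Together with (8) and $R(q)\ge crs$, this proves Theorem 1. ∎

## 4 Application to Multi-task Learning

Consider the regression model of [1, 2],
$$Y=X\Theta^*+E.$$
In this section $X\in\mathbb R^{n\times p}$ is a known design, and $E\in\mathbb R^{n\times k}$ has independent $N(0,\sigma^2)$ entries. The matrix $\Theta^*$ has rank at most $r$ and at most $s$ nonzero rows and columns.

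The factored least squares gradients involve the responses only through $YV$ and $Y^\top XU$. Each evaluation again costs $2r$ products. Let $R_X(q)$ be the analogue of $R(q)$ in this model.

**Corollary 2.** *Let $m\le\min\{p,k\}$, and suppose some $m$ columns of $X$ form a matrix $X_0$ with $\|X_0\|_2^2\le Ln$. Then*
$$R_X(q)\ge\frac{\sigma^2}{Ln}R(q).$$
*If $p=k=m$ and $X^\top X\succeq\mu nI$, then also $R_X(q)\le\sigma^2R(q)/(\mu n)$.*

*Proof.* Given a denoising instance $Y'=\Theta'+Z$, form $\sigma(Ln)^{-1/2}X_0Y'$. Add independent noise whose columns have law $N\big(0,\sigma^2(I-X_0X_0^\top/(Ln))\big)$, and append $k-m$ columns of pure noise. This is a regression instance whose coefficient matrix is $\sigma(Ln)^{-1/2}\Theta'$, padded with zeros. Each product with it costs one product with $Y'$.

For the converse, form $\sigma^{-1}\sqrt{\mu n}\,(X^\top X)^{-1}X^\top Y$. Add independent Gaussian columns with covariance $I-\mu n(X^\top X)^{-1}$. This is a denoising instance with signal $\sigma^{-1}\sqrt{\mu n}\,\Theta^*$. ∎

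For well conditioned designs with $p=k$, the whole trade-off of Theorem 1 carries over in units of $\sigma^2/n$. Under (D), a factored gradient method that includes its own initialization needs $(p/r)\min\{1,s/r^2\}$ evaluations, up to logarithms, to approach the minimax rate. From a warm start and with a well conditioned signal, GDT needs only logarithmically many [1].

## 5 Technical Proofs

### 5.1 Proof of Lemma 1

Write $\Theta=\Theta^*$. We use eight events. Each has probability at least $0.999$ for suitable constants, and we work on their intersection.

*Large entries.* By a union bound, $|(Zx)_i|\le\tau$ for all rows and probes. Hence $\hat S_1$ contains only nonzero rows, and $|\hat S|\le2s$. Also, row $i$ is selected whenever $|(\Theta x)_i|>2\tau$ for some probe.

Let $J_{i,g}=\{j:\Theta_{ij}^2>4\tau^2g\}$. A probe of scale $g$ meets $J_{i,g}$ with probability at least $\frac12\min\{1,g|J_{i,g}|/m\}$. If it does, conditioning on all signs but one shows that $|(\Theta x)_i|>2\tau$ with probability at least $\frac12$. A union bound over rows shows that every $i\notin\hat S_1$ satisfies
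$$\sum_g\min\{1,\ g|J_{i,g}|/m\}\le C\ell/n_0<\tfrac12,$$
where the last inequality uses (D).

The largest scale exceeds $m/2$, so $J_{i,g}$ is empty at that scale. Every entry with $\Theta_{ij}^2>4\tau^2$ thus lies in some $J_{i,g}$ with $\Theta_{ij}^2\le8\tau^2g$. Therefore
$$\sum_j\Theta_{ij}^2\mathbf 1\{\Theta_{ij}^2>4\tau^2\}\le8\tau^2\sum_gg|J_{i,g}|\le C\ell^3/\pi.\tag{9}$$

*The scan.* Chernoff's inequality gives $1\le|J|\le q/8$. By Markov's inequality, $M=\Theta_{\cdot J}$ has at most $n$ nonzero columns. Condition on $J$ and restrict $Z$ to these columns.

Each candidate $(S,T,H)$ defines a linear space of dimension $sk$, consisting of the matrices supported on $S\times T$ whose rows lie in the range of $H$. One candidate space contains $M$. Let $\Pi^*$ project onto it, and let $\hat\Pi$ project onto the selected space. With $\Delta=M-\hat\Pi M$, the inequality $\|\hat\Pi(M+Z)\|_F\ge\|\Pi^*(M+Z)\|_F$ becomes
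$$\|\Delta\|_F^2\le-2\langle\Delta,Z\rangle+\|\hat\Pi Z\|_F^2-\|\Pi^*Z\|_F^2.\tag{10}$$

Put $u=0$ if $k=n$, and $u=rn$ otherwise. For fixed $(S,T)$, all possible $\Delta$ lie in a fixed linear space of dimension at most $1+2u$. For $k=n$ this is clear, since $\Delta$ is determined. Otherwise, the rows of $\Delta$ outside $S$ are fixed. Its restriction to $S$ is supported on a fixed set of at most $2n$ columns, each of which lies in the column space of $M_{S\cdot}$.

For fixed $(S,T)$, the function $\max_H\|Z_{S,T}H\|_F$ is 1-Lipschitz and has mean at most $\sqrt{sk}+\sqrt u$. When $k<n$, this follows from $\mathbb E\|Z_{S,T}\|_2\le\sqrt s+\sqrt n$.

There are at most $m^{2s}$ pairs $(S,T)$. Gaussian concentration and union bounds give
$$|\langle\Delta,Z\rangle|\le C\|\Delta\|_F\sqrt{u+s\ell},\qquad \|\hat\Pi Z\|_F\le\sqrt{sk}+\sqrt u+C\sqrt{s\ell}.$$
Chebyshev's inequality gives $\|\Pi^*Z\|_F^2\ge sk-C\sqrt{sk}$. Substituting in (10),
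$$\|\Delta\|_F^2\le C\big(\sqrt{sk(u+s\ell)}+u+s\ell\big)\le C\ell s\min\big\{\sqrt n,\ \sqrt r+r\sqrt{n/s}\big\}\le C\ell s\pi\varphi.\tag{11}$$
The last step uses $n\le101\pi s$ if $\pi s\ge1$, and $n\le100$ otherwise.

*Small entries.* Let $e_i=\sum_j\Theta_{ij}^2\mathbf 1\{\Theta_{ij}^2\le4\tau^2\}$. Chernoff's lower tail bound gives, simultaneously for all rows,
$$\|M_{i\cdot}\|_2^2\ge\pi e_i/32-C\tau^2\ell.$$
The rows of $M$ outside $\hat S_2$ are rows of $\Delta$. Summing over the at most $s$ nonzero rows of $\Theta$ and using (11), we get $\sum_{i\notin\hat S_2}e_i\le C\ell^2s\varphi$. Adding (9) over the nonzero rows outside $\hat S$ proves the lemma. ∎

### 5.2 Proof of Lemma 2

We use [12, Theorem 1.1] in the following form. Suppose $\mathcal F\subseteq2^{[m]}$ is increasing and $\mathbb P(W_p\in\mathcal F)<\frac12$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and
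$$\sum_{I\in\mathcal G}\big(p/(K\ell)\big)^{|I|}\le\tfrac12.$$

By Markov's inequality, this applies to $\mathcal F=\{A:F(A)>3\,\mathbb EF(W_p)\}$. The family $\mathcal G$ cannot contain the empty set. Hence
$$\mathbb P(X\in\mathcal F)\le\sum_{I\in\mathcal G}\gamma^{|I|}=\sum_{I\in\mathcal G}\big(\eta p/(K\ell)\big)^{|I|}\le\eta.\qquad∎$$

### 5.3 Proof of Lemma 3

Let $\delta_l$ indicate that $l\in W_p$. The left side of (4) is
$$\mathbb E\max_{t,\ y\in[-1,1]^A}\ \sum_{l\in A'}\delta_l|(P_ty)_l|.$$
Write $\delta_l=p+(\delta_l-p)$. The first part contributes at most $p\sqrt m\max_y\|P_ny\|_2$, which (3) bounds by the first term in (4).

For the second part, let $z=\sum_{l\in A'}\epsilon_l\delta_le_l$ with independent signs $\epsilon_l$. Symmetrization and the contraction principle [20, Chapters 4 and 6] bound it by
$$2\,\mathbb E\max_{t,y}\langle P_ty,z\rangle\le2\sum_{j\in A}\mathbb E\max_t|(P_tz)_j|.$$
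For $u<v$, the matrix $P_v-P_u$ is a projection, so
$$\mathbb E\big((P_v-P_u)z\big)_j^2\le p\,(P_v-P_u)_{jj}.$$
These bounds sum to at most $p(P_n)_{jj}$ over the dyadic intervals of any one length. Each interval $(0,t]$ is a disjoint union of dyadic intervals of different lengths. Therefore $\mathbb E\max_t|(P_tz)_j|\le C\ell\sqrt{p(P_n)_{jj}}$. Cauchy–Schwarz in $j$ proves (4).

The first bound in (5) is immediate. For the second, let $\Gamma$ be an independent uniform subset of $[m]$. Each ordered pair $j\ne l$ lies in $\Gamma\times\Gamma^c$ with probability $\frac14$. Hence
$$o(P_t,W_p)\le4\,\mathbb E_\Gamma\,o(P_t;W_p\cap\Gamma,\ W_p\cap\Gamma^c).$$
Condition on $\Gamma$ and $W_p\cap\Gamma$, and apply (4). With $O=\mathbb E\max_to(P_t,W_p)$, the Jensen and Cauchy–Schwarz inequalities give
$$O\le4p\sqrt{m(pq+O)}+C\ell\sqrt{p\cdot pm\cdot pq}.$$
Solving for $O$ proves (5). ∎

### 5.4 Proof of Lemma 4

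*Step 1: the maximizing set leaves a spread posterior.* Fix the answers, and let $I=I_1\sqcup I_2$ attain the maximum defining $\Phi$. Then $\Lambda_I>0$, so $|I_1|,|I_2|\le a$. Let $\nu_I$ be the posterior conditioned on $I\subseteq\Sigma$. For $J$ disjoint from $I$, maximality gives
$$\nu_I(J\subseteq\Sigma)=\Lambda_{I\cup J}/\Lambda_I\le\gamma^{|J|}.$$
Thus $\Sigma\setminus I$ is $\gamma$-spread under $\nu_I$.

*Step 2: independent draws from $\nu_I$ interact weakly.* For any set $I$, let $t_I\in\{0,\dots,q\}$ be the last time at which $I$ is admissible. Consider signals $\Theta^1,\dots,\Theta^N$ with supports $\Sigma^\alpha=S^\alpha\sqcup T^\alpha$. Let $\mathcal A_I$ be the event that

- $\Sigma^\alpha\cap\Sigma^{\alpha'}=I$ for all $\alpha\ne\alpha'$, and
- $o(P_t,\bigcup_\alpha T^\alpha)\le h'$ and $o(Q_t,\bigcup_\alpha S^\alpha)\le h'$ for all $t\le t_I$.

We claim that the maximizing set satisfies $\nu_I^{\otimes N}(\mathcal A_I)\ge\frac12$.

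By Step 1, the first requirement fails with probability at most $\binom N2\,2a\gamma\le e/25<\frac16$.

For the second, put $X=\bigcup_\alpha(T^\alpha\setminus I_2)$. This set is $N\gamma$-spread, as one sees by assigning each element of a test set to one of the $N$ draws. Apply Lemma 2 with $\eta=\frac16$ to
$$F(A)=\max_{t\le t_I}o(P_t,I_2\cup A).$$
Here $p\le C\ell^2a/m$. We have
$$o(P_t,I_2\cup W_p)\le o(P_t,I_2)+2\,o(P_t;I_2,W_p\setminus I_2)+o(P_t,W_p).$$
Using admissibility of $I$, Lemma 3 with $n=t_I$, and (2), we obtain
$$\mathbb EF(W_p)\le h+2p\sqrt{m(b+h)}+C\ell\sqrt{pab}+C\big(p^2m+\ell p^{3/2}\sqrt{mq}\big)\le C'\ell^4h_0,$$
where $C'$ depends only on $C_1$. Take $C_2\ge3C'$. The requirement on columns then fails with probability at most $\frac16$, and likewise for rows. This proves the claim.

Consequently, for every sequence of answers,
$$\Phi^N\le2\sum_I\gamma^{-N|I|}\ \mathbb E_{\Theta^1,\dots,\Theta^N}\Big[\mathbf 1_{\mathcal A_I}\prod_\alpha L_{\Theta^\alpha}\Big],\tag{12}$$
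where the signals are now independent draws from the prior.

*Step 3: averaging over the answers.* Fix $I$ and the signals. Expanding the square in the exponent gives
$$\prod_\alpha L_{\Theta^\alpha}=L_+\exp\Big(\sum_{\alpha<\alpha'}\sum_t\langle\mu_t(\Theta^\alpha),\mu_t(\Theta^{\alpha'})\rangle\Big).$$
Here $L_+$ is the likelihood ratio for the predictable means $\sum_\alpha\mu_t(\Theta^\alpha)$. In particular, $\mathbb E_0L_+=1$.

For a pair $\alpha<\alpha'$, let $v$ be the last time at which both supports are admissible. The sum over $t$ equals
$$\operatorname{tr}\big(\Theta^\alpha P_v\Theta^{\alpha'\top}\big)+\operatorname{tr}\big(\Theta^{\alpha\top}Q_v\Theta^{\alpha'}\big).$$
On $\mathcal A_I$ we have $v\le t_I$, and only rows in $I_1$ contribute to the first trace. Split $P_v$ into its diagonal and off-diagonal parts. The off-diagonal part contributes at most $|I_1|\beta^2h'$. The diagonal part involves only columns in $I_2$, and contributes at most
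$$M^{\alpha\alpha'}=\max_{D\in[0,1]^{I_2},\ \sum_jD_j\le b}\ \sum_{i\in I_1,\,j\in I_2}D_j\Theta^\alpha_{ij}\Theta^{\alpha'}_{ij}\ \ge0.$$
In the same way, the second trace is at most $|I_2|\beta^2h'+\tilde M^{\alpha\alpha'}$, where $\tilde M^{\alpha\alpha'}$ is the transposed analogue.

These bounds do not depend on the answers. By (F),
$$\mathbb E_0\Big[\mathbf 1_{\mathcal A_I}\prod_\alpha L_{\Theta^\alpha}\Big]\le\mathbf 1\{I\subseteq\Sigma^\alpha\text{ for all }\alpha\}\ e^{|I|}\exp\sum_{\alpha<\alpha'}\big(M^{\alpha\alpha'}+\tilde M^{\alpha\alpha'}\big).$$

*Step 4: averaging over the signals.* The indicator has probability at most $(a/m)^{N|I|}$. Conditionally on it, the submatrices $\Theta^\alpha_{I_1,I_2}$ are independent. By permutation invariance, each is distributed as a fixed submatrix of $B$.

The last exponent has $N(N-1)$ nonnegative terms. Hölder's inequality and (O) bound the conditional mean of its exponential by $4e^{|I|}$. Since $\gamma=ea/m$ and $e^{N-2}\ge2m$, inequality (12) yields
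$$\mathbb E_0\Phi^N\le8\sum_Ie^{-(N-2)|I|}=8\big(1+e^{2-N}\big)^{2m}\le8e.$$
As $N\ge3$, it follows that $\mathbb E_0\Phi\le3$. ∎

### 5.5 Proof of Lemma 5

Let $U,V\in\{\pm1\}^{a\times k}$ have independent uniform entries, and write $V_J$ for the rows of $V$ indexed by $J$. Let $\mathcal E$ be the event that

- $\max_{i,j}|(UV^\top)_{ij}|\le C\sqrt{k\ell}$;
- $\|U_J\|_2^2,\ \|V_J\|_2^2\le Cn\ell$ whenever $|J|\le n$;
- $\|UV^\top\|_F^2\ge ka^2/2$.

The first two properties hold with probability at least $0.9$. This follows from Hoeffding's inequality, the standard operator norm bound for sign matrices, and union bounds, using $k\le n$. For the third,
$$\|UV^\top\|_F^2=ka^2+\sum_{i\ne j}(U^\top U)_{ij}(V^\top V)_{ij},$$
and the sum has mean zero and variance at most $2k^2a^2$. So the third property fails with probability at most $8/a^2$, and $\mathbb P(\mathcal E)\ge\frac12$.

Let $B=\omega UV^\top$ conditioned on $\mathcal E$, with $\omega^2=c\ell^{-7}\psi$ and $c$ small. Its law is invariant under row permutations, column permutations and transposition. With $\beta^2=C\omega^2k\ell$, both norm bounds in the lemma hold. In both cases $\psi\le1/n$ and $k\psi\le n^{-1/2}$. Since $h_0\le\sqrt{b_0}\le\sqrt n$, condition (F) follows.

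It remains to prove (O). For a uniform sign vector $v$ and $\kappa\ge0$,
$$\mathbb E\,e^{\kappa\|Av\|_2^2}\le e^{2\kappa\|A\|_F^2}\quad\text{whenever }\kappa\|A\|_2^2\le\tfrac14.\tag{13}$$
To see this, write the left side as $\mathbb E\exp(\sqrt{2\kappa}\langle g,Av\rangle)$ with $g$ standard Gaussian. Averaging over $v$ bounds it by $\mathbb E\exp(\kappa\|A^\top g\|_2^2)=\prod_i(1-2\kappa\sigma_i(A)^2)^{-1/2}$, which gives (13).

The maximum in (O) is at most the maximum of $\langle B_{I,J'},B'_{I,J'}\rangle$ over $J'\subseteq J$ with $|J'|\le n$. There are at most $2^{|J|}$ such sets. It therefore suffices to show, for each of them, that
$$\mathbb E\exp\big(N^2\langle B_{I,J'},B'_{I,J'}\rangle\big)\le4e^{|I|}.\tag{14}$$

Put $\lambda=N^2\omega^2$ and $G=V_{J'}^\top V'_{J'}$. The exponent in (14) is $\lambda\sum_{i\in I}U_{i\cdot}G\,U_{i\cdot}'^\top$. Remove the conditioning at the cost of a factor $4$, retaining only the indicator of
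$$\mathcal V=\big\{\|V_{J'}\|_2^2\le Cn\ell,\ \ \|V'_{J'}\|_2^2\le Cn\ell\big\}.$$
On $\mathcal V$ we have $\lambda\|G\|_2\le\frac12$, because $\psi\le1/n$. Average over $U$, and then over $U'$ using (13). The left side of (14) is at most
$$4\,\mathbb E\Big[\mathbf 1_{\mathcal V}\exp\big(|I|\lambda^2\|G\|_F^2\big)\Big].$$

In case 1, $\lambda^2\|G\|_F^2\le\lambda^2k(Cn\ell)^2\le1$ on $\mathcal V$. This proves (14).

In case 2, put $\kappa=|I|\lambda^2\le a\lambda^2$. Then $\kappa\|V_{J'}\|_2^2\le\frac14$ on $\mathcal V$. Drop the restriction on $V'$ and apply (13) to its $k$ independent columns. The expectation is at most
$$\exp\big(2\kappa k\|V_{J'}\|_F^2\big)\le\exp\big(2|I|\lambda^2k^2n\big)\le e^{|I|},$$
since $k^2\le a$ and $2\lambda^2an\le1$. This proves (14) in the second case. ∎

## 6 Conclusion

We determined, up to logarithmic factors, the best accuracy obtainable from a given number of matrix-vector products for a low rank, two-way sparse matrix. Growing rank produces three regimes that are absent at bounded rank. Beyond $r=\sqrt s$, it also lowers the cost of reaching the minimax rate.

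The result concerns Gaussian noise, equal row and column sparsity, and $s\le\sqrt m$. For denser supports, independent posterior draws intersect, and the first requirement in Step 2 of Lemma 4 fails. That range and the exact logarithmic factors remain open. For $q>m/s$, our matching estimator uses exhaustive search, so the theorem settles the oracle complexity but not the running time.
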